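# A Single-Power Proof of Practical Fixed-Time Stability for Saturated Multi-Agent Integral Reinforcement Learning Under FDI Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short, self-contained proof is given of the theorem of Vu and Doan on practical fixed-time formation control by saturated integral reinforcement learning. The hypotheses are those of the original argument: a leader-rooted graph, a regular Hamilton–Jacobi–Isaacs solution, informative replay data, bounded attacks and disturbances, and closed-loop signals that remain in a compact set. Only the superlinear power is estimated. Convexity of the residual loss controls the critic, saturation decouples the plant from it, and one application of Jensen's inequality combines the two. A scalar lemma then recovers the stated two-power inequality, residual set, and settling-time formula. The constants are explicit and are common to all trajectories that share the assumed bounds.

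**Index Terms**—Convexity, false-data-injection attack, integral reinforcement learning, multi-agent systems, practical fixed-time stability.

## I. Introduction

Agents that coordinate through local information [1] are exposed to false-data-injection (FDI) attacks on their actuators. Treating attacks and disturbances as an opposing player leads to a Hamilton–Jacobi–Isaacs (HJI) equation. A nonquadratic input cost keeps the resulting policy within actuator limits [2], and integral reinforcement learning approximates the value function without a model of the drift [3].

Fixed-time stability asks for a settling time that is uniform over initial conditions. It is usually certified by a Lyapunov inequality with one power below one and one above [4]. Vu and Doan [5, Theorem 3] established such an inequality, with a constant residual, for a functional that combines a moving-window integral of the HJI value with the critic error.

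Their analysis carries both powers through every step. It uses eight auxiliary lemmas, derivative bounds on the value and the critic error, and a half-maximum argument to integrate the concave power over the window. Later work on related schemes keeps the two-power structure [6]–[9]. In particular, the window argument recurs in [7], and the two critic powers are estimated separately in [8], [9].

This paper proves the same theorem by three simplifications.

*First*, the fractional power is never estimated. When a residual is allowed, it can be inserted at the end. The underlying decay estimate is a form of Ghidaglia's lemma [10, Ch. III, Lemma 5.1].

*Second*, the online, replay, and leakage terms are handled together by the classical inequality for convex gradient flows [11]. The gradient form of the update comes from [5], where its convexity is not used. A convexity reading of recorded-data conditions also appears in [12].

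*Third*, saturation bounds the policy error for all weights, so no plant–critic cross term arises. Restarting the same argument after the critic has settled, an ordering also used in [7], gives a residual governed by the learning accuracy.

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, and $\lambda_{\min}$, $\lambda_{\max}$ are extreme eigenvalues. The signed power is $\lfloor s\rceil^{p}=|s|^{p}\operatorname{sgn}s$, and $\tanh$ acts componentwise.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $N$ followers communicate over a graph with weights $a_{ij}\ge0$ and Laplacian $\mathbf L$. Let $b_{i0}\ge0$ be the pinning gains, and put $\mathbf H=\mathbf L+\operatorname{diag}(b_{10},\dots,b_{N0})$.

**Assumption 1 (Graph connectivity).** The graph is rooted at the leader, so $\mathbf H$ is nonsingular.

### B. Problem Formulation

The leader and followers evolve in $\mathbb R^n$ according to
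$$\dot x_0=f_0(x_0),\qquad \dot x_i=f_i(x_i)+\mathbf g_i(x_i)(u_{ci}+u_{ai})+\mathbf d_i(x_i)\omega_i ,$$
with secure input $u_{ci}$, attack $u_{ai}$, and disturbance $\omega_i$. For $C^1$ offsets $h_i$, define
$$e_i=x_i-x_0-h_i,\qquad \chi_i=\sum_j a_{ij}(e_i-e_j)+b_{i0}e_i .$$
The stacked formation error $e$ then satisfies
$$\operatorname{col}(\chi_1,\dots,\chi_N)=(\mathbf H\otimes\mathbf I_n)e. \tag{1}$$

Fix a follower and drop its index. Its coordination error obeys
$$\dot\chi=F+\mathbf Gu+\mathbf B\varpi . \tag{2}$$
Here $u=u_{ci}$ and $\mathbf G=(b_{i0}+\sum_ja_{ij})\mathbf g_i$. The vector $\varpi$ stacks the attacks and disturbances of the follower and its neighbors, and $\mathbf B$ is their coefficient matrix. The term $F$ collects the drifts, the offset rates, and the neighbors' secure inputs.

The input constraint is $|u_l|<\bar u_l$ in each channel, and $\bar{\mathbf U}=\operatorname{diag}(\bar u)$. The operating region $\Omega\subset\mathbb R^n$ is compact and contains a terminal ball $\{\|\chi\|\le r\}$ with $r>0$. Write $\Omega^r=\{\chi\in\Omega:\|\chi\|\ge r\}$.

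## III. Saturation-Aware HJI Formulation

This section recalls the design of [5] and lists its hypotheses.

### A. Graphical Game and HJI Equation

The running cost is
$$\ell(\chi,u,\varpi)=\chi^\top\mathbf Q\chi+\kappa_1\|\chi\|^{2\alpha}+\kappa_2\|\chi\|^{2\beta}+\mathcal U(u)+\mathcal U_{\mathcal N}-\gamma^2\varpi^\top\mathbf S\varpi ,$$
where $\mathbf Q,\mathbf S$ are positive definite, $\kappa_1,\kappa_2,\gamma>0$, and $0<\alpha<1<\beta$. The input cost is
$$\mathcal U(u)=2\sum_l\bar u_l\mathbf R_{ll}\int_0^{u_l}\tanh^{-1}(s/\bar u_l)\,ds,$$
with $\mathbf R>0$ diagonal, and $\mathcal U_{\mathcal N}$ is the analogous cost of the neighbors' inputs. Both are nonnegative and bounded.

For $\xi\in\mathbb R^n$, the saddle policies are
$$u[\xi]=-\bar{\mathbf U}\tanh\!\big(\tfrac12\mathbf R^{-1}\bar{\mathbf U}^{-1}\mathbf G^\top\xi\big),\qquad \varpi[\xi]=\tfrac1{2\gamma^2}\mathbf S^{-1}\mathbf B^\top\xi .$$
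Let $V^*$ be the value function and $u^*=u[\nabla V^*]$. With the neighbors' inputs treated as given signals, the HJI equation is
$$\max_{\varpi}\big\{\ell(\chi,u^*,\varpi)+\nabla V^{*\top}(F+\mathbf Gu^*+\mathbf B\varpi)\big\}=0. \tag{3}$$

**Assumption 2 (Value function).** The function $V^*(\chi)$ is continuous and positive definite on $\Omega$, is $C^1$ away from the origin, and satisfies (3) whenever $\chi\in\Omega^r$. On $\Omega^r$, one has $V^*=W^{*\top}\phi+\varepsilon$, where $\phi\in C^1(\Omega)$, $\|\nabla\phi\|\le\bar\phi_d$, and $\|\nabla\varepsilon\|\le\bar\varepsilon_d$.

Since $\Omega^r$ is compact and omits the origin, there are positive constants with
$$\underline c\|\chi\|^2\le V^*(\chi)\le\bar c\|\chi\|^2,\qquad\|\nabla V^*(\chi)\|\le c_\nabla\|\chi\|\qquad\text{on }\Omega^r. \tag{4}$$

### B. Integral Residual and Critic Update

The critic weight $\hat W$ defines the applied input $\hat u=u[\nabla\phi^\top\hat W]$ and the running term $\hat\ell=\ell(\chi,\hat u,\varpi[\nabla\phi^\top\hat W])$. For a window length $T>0$, the online datum is
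$$\varphi_0(t)=\phi(\chi(t))-\phi(\chi(t-T)),\qquad I_0(t)=\int_{t-T}^t\hat\ell\,ds .$$
The replay stack consists of $M$ recorded pairs $(\varphi_j,I_j)$ of this form. For $j=0,\dots,M$, put
$$\delta_j(W)=\varphi_j^\top W+I_j,\qquad \mu_j=1+\|\varphi_j\|^2,\qquad\psi_j=\varphi_j/\mu_j .$$
The update law is
$$\dot{\hat W}=-\mathbf\Gamma\sum_{j=0}^M\psi_j\Big(k_{1j}\lfloor\delta_j(\hat W)\rceil^{p}+k_{2j}\lfloor\delta_j(\hat W)\rceil^{q}\Big)-\sigma\mathbf\Gamma\hat W, \tag{5}$$
where $0<p<1<q$, $\sigma>0$, and $\mathbf\Gamma=\mathbf\Gamma^\top>0$. The positive gains $(k_{1j},k_{2j})$ equal $(k_1,k_2)$ for $j=0$ and $(k_1^r,k_2^r)$ for $j\ge1$.

Since (5) needs the stack and a complete window, time is counted from an instant when both are available. Thus (2) holds with $u=\hat u$ for $t\ge-T$, and (5) holds for $t\ge0$.

**Assumption 3 (Initial excitation).** $\sum_{j=1}^M\psi_j\psi_j^\top\ge\lambda_E\mathbf I$ for some $\lambda_E>0$.

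**Assumption 4 (Bounded operation).** The error $\chi$ remains in $\Omega$, and along the trajectory
$$\|\mathbf G\|\le\bar g,\qquad\gamma^2\varpi^\top\mathbf S\varpi\le\bar d,\qquad|\delta_j(W^*)|\le\bar\varepsilon_B\quad(0\le j\le M).$$

**Remark 1.** These hypotheses add nothing to those used in [5]. Assumption 3 is the condition stated there as Lemma 4. Assumption 4 follows from the hypothesis of [5, Theorem 3] that the adversarial inputs are bounded and all closed-loop signals stay in a compact set. Indeed, one may take
$$\bar\varepsilon_B=2\|W^*\|\max_\Omega\|\phi\|+T\sup|\hat\ell|,$$
with the recorded windows included in the supremum. The proof in [5] uses this same constant.

## IV. Stability Analysis

The analysis rests on one scalar comparison result, which is applied first to the critic and then to the closed loop.

**Lemma 1 (One power suffices).** *Let $0<\rho<1<\theta$, $a>0$, and $D\ge0$. Suppose that $y\ge0$ is locally absolutely continuous on $[t_0,\infty)$ and that, almost everywhere,*
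$$\dot y\le-ay^\theta+D. \tag{6}$$
*Choose $R>0$ with $aR^\theta\ge2D$, and put*
$$c_2=\frac a2,\qquad c_1=c_2R^{\theta-\rho},\qquad\Delta=aR^\theta,\qquad\tau(a,R)=\frac{R^{1-\theta}}{c_2(\theta-1)}. \tag{7}$$
*Then:*

*(a) $\dot y\le-c_1y^\rho-c_2y^\theta+\Delta$ wherever (6) holds.*

*(b) $\{s\ge0:c_1s^\rho+c_2s^\theta\le\Delta\}=[0,R]$.*

*(c) $y(t)\le R$ for all $t\ge t_0+\tau(a,R)$, and*
$$\tau(a,R)\le\frac1{c_1(1-\rho)}+\frac1{c_2(\theta-1)}.$$

*Proof.* By (6), $\dot y\le-2c_2y^\theta+c_2R^\theta$. Adding $c_1y^\rho\le c_2(y^\theta+R^\theta)$ gives (a). The increasing function $c_1s^\rho+c_2s^\theta$ equals $\Delta$ at $s=R$, which gives (b).

Where $y>R$, one has $\dot y\le-c_2y^\theta<0$. Hence $y(t)>R$ forces $y>R$ on all of $[t_0,t]$, and there $(y^{1-\theta})'\ge c_2(\theta-1)$. Integration yields $R^{1-\theta}>c_2(\theta-1)(t-t_0)$, that is, $t<t_0+\tau$.

Finally, $c_2s^\theta\ge c_1s^\rho$ for $s\ge R$. Splitting at $s=1$ as in [4],
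$$\tau=\int_R^\infty\frac{ds}{c_2s^\theta}\le\int_0^1\frac{ds}{c_1s^\rho}+\int_1^\infty\frac{ds}{c_2s^\theta},$$
which is the bound in (c). ∎

From now on, let
$$\rho=\frac{p+1}2,\qquad\theta=\frac{q+1}2,\qquad\tilde W=\hat W-W^*,\qquad V_W=\tfrac12\tilde W^\top\mathbf\Gamma^{-1}\tilde W .$$

**Theorem 1 (Practical fixed-time convergence of the critic).** *Under Assumptions 2–4, $\dot V_W\le-a_WV_W^\theta+D_W$ for all $t\ge0$, where*
$$a_W=\frac{k_2^r}{2^q(q+1)}\Big(\frac{2\lambda_E\lambda_{\min}(\mathbf\Gamma)}M\Big)^{\theta},$$
$$D_W=\sigma\|W^*\|^2+\frac{k_1+Mk_1^r}{\rho}\,\bar\varepsilon_B^{\,2\rho}+\frac{k_2+Mk_2^r}{\theta}\,\bar\varepsilon_B^{\,2\theta}.$$
*Hence Lemma 1 applies to $V_W$ with any $R_W>0$ such that $a_WR_W^\theta\ge2D_W$. In particular, $V_W\le R_W$ for $t\ge T_W:=\tau(a_W,R_W)$.*

*Proof.* Freeze the data at time $t$ and consider the nonnegative convex $C^1$ function
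$$E(W)=\frac\sigma2\|W\|^2+\sum_{j=0}^M\frac1{\mu_j}\Big(\frac{k_{1j}|\delta_j(W)|^{p+1}}{p+1}+\frac{k_{2j}|\delta_j(W)|^{q+1}}{q+1}\Big).$$
The law (5) reads $\dot{\hat W}=-\mathbf\Gamma\nabla E(\hat W)$, so convexity gives
$$\dot V_W=\nabla E(\hat W)^\top(W^*-\hat W)\le E(W^*)-E(\hat W). \tag{8}$$

By Assumption 3, some $j\ge1$ satisfies
$$|\psi_j^\top\tilde W|^2\ge\frac{\lambda_E}M\|\tilde W\|^2\ge\frac{2\lambda_E\lambda_{\min}(\mathbf\Gamma)}MV_W .$$
Since $\psi_j^\top\tilde W=(\delta_j(\hat W)-\delta_j(W^*))/\mu_j$ and $\mu_j\ge1$, also
$$|\psi_j^\top\tilde W|^{q+1}\le\frac{2^q}{\mu_j}\Big(|\delta_j(\hat W)|^{q+1}+|\delta_j(W^*)|^{q+1}\Big).$$
Together these give $a_WV_W^\theta\le E(\hat W)+E(W^*)$. Adding (8) yields
$$\dot V_W+a_WV_W^\theta\le2E(W^*)\le D_W .\qquad∎$$

The closed-loop theorem involves a starting time $t_0$ and a policy-error level $\eta$. Either of the following choices may be used:
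$$t_0=0,\qquad\eta=2\|\bar u\|; \tag{9a}$$
$$t_0=T_W+T,\qquad\eta=\tfrac12\|\mathbf R^{-1}\|\,\bar g\Big(\bar\phi_d\sqrt{2\lambda_{\max}(\mathbf\Gamma)R_W}+\bar\varepsilon_d\Big). \tag{9b}$$
Choice (9a) gives [5, Theorem 3], and (9b) gives an additional estimate after learning. Define
$$v_r=\max_{\|\chi\|\le r}V^*(\chi),\qquad a_V=\frac{\kappa_2}{\bar c^{\,\beta}},\qquad D_V=\max\Big\{a_Vv_r^\beta,\ \bar d+\frac{(\bar gc_\nabla\eta)^2}{4\lambda_{\min}(\mathbf Q)}\Big\}.$$

**Theorem 2 (Practical fixed-time stability of the learned formation).** *Let Assumptions 1–4 hold for every follower. Take $p=\alpha$ and $q=2\beta-1$, so that $\rho=(\alpha+1)/2$ and $\theta=\beta$. For any $\lambda_W>0$, set*
$$\mathcal J(t)=\int_{t-T}^tV^*(\chi(s))\,ds+\lambda_WV_W(t).$$
*Let $c_1,c_2,\Delta>0$ and $T_c=\tau(a,R)$ be given by (7) with*
$$a=\frac{\min\{a_V,a_W\}}{(T+\lambda_W)^{\theta-1}},\qquad D=TD_V+\lambda_WD_W+v_r,\qquad R=\Big(\frac{2D}a\Big)^{1/\theta}.$$

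*(i) For all $t\ge t_0$,*
$$\dot{\mathcal J}\le-c_1\mathcal J^\rho-c_2\mathcal J^\theta+\Delta .$$

*(ii) For all $t\ge t_0+T_c$, $\mathcal J(t)$ lies in $\Omega_c=\{s\ge0:c_1s^\rho+c_2s^\theta\le\Delta\}$, and*
$$T_c\le\frac1{c_1(1-\rho)}+\frac1{c_2(\theta-1)} .$$

*(iii) With the follower index restored, for all $t\ge T_{\rm cl}:=\max_i(t_{0i}+T_{ci})$,*
$$\|e(t)\|^2\le\|\mathbf H^{-1}\|^2\sum_{i=1}^N\frac{R_i}{\underline c_iT_i}.$$

*Proof.* Because $\tanh$ is bounded by one and is $1$-Lipschitz, on $\Omega^r$
$$\|\hat u-u^*\|\le\min\Big\{2\|\bar u\|,\ \tfrac12\|\mathbf R^{-1}\|\,\bar g\,(\bar\phi_d\|\tilde W\|+\bar\varepsilon_d)\Big\}.$$
This is at most $\eta$ for $t\ge t_0-T$, directly under (9a) and by Theorem 1 under (9b).

Write $v(t)=V^*(\chi(t))$ and $z=\max\{v,v_r\}$. The function $z$ is locally absolutely continuous, since $V^*$ is $C^1$ away from the origin and $z$ is constant near any time at which $\chi=0$.

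Where $z>v_r$, one has $\chi\in\Omega^r$ and $z=v$. Dropping the nonnegative input and fractional costs, (2)–(4) give
$$\dot z\le-\kappa_2\|\chi\|^{2\theta}+\bar d+\Big(\bar gc_\nabla\eta\|\chi\|-\lambda_{\min}(\mathbf Q)\|\chi\|^2\Big).$$
Maximizing the bracket over $\|\chi\|$ and using $z\le\bar c\|\chi\|^2$,
$$\dot z\le-a_Vz^\theta+D_V. \tag{10}$$
Where $z$ takes its minimum value $v_r$, its derivative vanishes almost everywhere, and (10) follows from $D_V\ge a_Vv_r^\theta$. Thus (10) holds for almost every $t\ge t_0-T$.

Next, $v\le z\le v+v_r$. Integrating (10) over the window and applying Theorem 1 gives, for $t\ge t_0$,
$$\begin{aligned}\dot{\mathcal J}&=v(t)-v(t-T)+\lambda_W\dot V_W\\&\le z(t)-z(t-T)+v_r+\lambda_W\dot V_W\\&\le-\min\{a_V,a_W\}\Big(\int_{t-T}^tv^\theta ds+\lambda_WV_W^\theta\Big)+D\\&\le-a\mathcal J^\theta+D .\end{aligned}$$
The last step is Jensen's inequality for Lebesgue measure on the window together with an atom of mass $\lambda_W$. Lemma 1 now proves (i) and (ii).

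Finally, $a\le a_VT^{1-\theta}$ and $D\ge TD_V$, so (10) shows that $y=Tz$ satisfies the same inequality $\dot y\le-ay^\theta+D$. By Lemma 1, $z\le R/T$ for $t\ge t_0+T_c$. Moreover, $\underline c\|\chi\|^2\le z$: this is (4) on $\Omega^r$, and inside the ball it follows from $\underline cr^2\le v_r$. Summing over the followers and using (1) proves (iii). ∎

**Remark 2.** The proof needs no bound on $|\dot V^*|$ or $|\dot V_W|$, and it never converts a window estimate into a pointwise one. The matching condition $p=\alpha$ is not used either. It is kept only to reproduce the statement in [5].

## V. Discussion and Limitations

The proof also settles two technical points. When $\Delta>0$, a two-power inequality does not by itself force entry into $\Omega_c$, because a solution of the corresponding equality that starts outside only approaches the boundary. The explicit time estimate in [5], like the comparison theorem in [6], therefore concerns an enlarged set. The constants (7) leave enough slack to reach $\Omega_c$ itself within the stated time. In addition, (4) holds only on $\Omega^r$, and the truncation $z$ covers windows during which the trajectory visits the terminal ball.

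If every signal is bounded, then so are $\mathcal J$ and $\dot{\mathcal J}$, and an inequality of the form (i) holds for a sufficiently large $\Delta$ regardless of the controller. That observation is not used here. The rate $a$ comes from the cost and the replay data, and it does not depend on the perturbation levels. Under (9b), the radius $R$ decreases to a floor caused only by the terminal ball as $\bar d$, $\bar\varepsilon_d$, $\bar\varepsilon_B$, $\sigma$, and $R_W$ tend to zero. The constants differ from those in [5] and are not claimed to be smaller in every regime. As in [5, Theorem 3], convergence is to a residual set.

Bounded operation remains a hypothesis, and the settling time is uniform over trajectories that share the bounds in Assumption 4. Some bound like $\bar\varepsilon_B$ is needed because $\hat\ell$ contains a term quadratic in the weights. To see this, fix the stack and hold $\hat W=Kw$ on the first window. Suppose that $w^\top\varphi_0(0)$ and $\int_{-T}^0\|\mathbf B^\top\nabla\phi^\top w\|^2ds$ stay above positive constants as $K\to\infty$. The online term then contributes a positive amount of order $K^{2q+1}$ to $\dot V_W(0)$, while replay and leakage contribute $O(K^{q+1})$. In that situation no fixed constants satisfy (i) at $t=0$ for all $K$.

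## VI. Conclusion

Under the original regularity, excitation, and boundedness hypotheses, the practical fixed-time theorem of [5] follows from one superlinear inequality for the critic and one for the plant. Jensen's inequality combines them, and a scalar lemma supplies the fractional power, the residual set, and the settling time.
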